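# THE LIMITS OF MOMENT FORMULAS IN PRIORITY ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several classes of customers share one server in discrete time, with i.i.d. batch arrivals and geometric services. Nain and Ross expressed the mean line lengths under static priorities through two moments of the arrivals, but needed a boundary value problem to tune their constrained optimal policy. We determine how far the first kind of result extends among nonidling policies that depend only on the current line lengths.

Finitely many arrival moments determine the mean line lengths of such a policy, for all service rates, if and only if it uses strict priorities between groups of classes and discriminatory processor sharing within groups. If the ratios of the service rates are fixed, the answer is an explicit family of *tournament rules*, with one parameter for each pair of classes. In both cases two moments suffice.

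For the constrained problem, the coin-tossing policy of Nain and Ross cannot be tuned from moments even approximately. We construct pairs of arrival laws with *all* moments equal, such that every bias factor that is feasible for the first is suboptimal for the second by an arbitrarily large factor.

## KEYWORDS

Queueing Theory; Constrained Control; Discriminatory Processor Sharing; Insensitivity; Poisson Equation; Moment Problem.

## I. INTRODUCTION

One server attends to $K+1\ge2$ lines of unlimited capacity, numbered $0,\dots,K$. Let $N(t)$ be the vector of line lengths at the start of slot $t$. During the slot the server works on one class $k$, and completes a customer with probability $\mu_k\in(0,1]$. A vector $A(t)$ of new customers then arrives. The $A(t)$ are i.i.d. with law $\nu$, means $\lambda_k$ and finite covariances $\sigma_{jk}$. We put $\rho_k:=\lambda_k/\mu_k$ and assume $\rho:=\sum_k\rho_k<1$.

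For a policy $u$, possibly randomized and history dependent, and an initial state $n$, let

$$C_n(u):=\limsup_t t^{-1}E_u\sum_{s<t}\sum_{k=1}^K c_kN_k(s),\qquad V_n(u):=\limsup_t t^{-1}E_u\sum_{s<t}N_0(s),$$

where $c_k\ge0$. Nain and Ross [13] minimize $C_n(u)$ subject to $V_n(u)\le\alpha$. They prove that, when the constraint is active, it is optimal to toss a coin in each slot between two static priority orders.

Their paper contains two very different calculations. For static priorities, linear equations give the mean line lengths in terms of $\mu$, $\lambda$ and $\sigma$. For the coin these equations do not close, and the bias factor is obtained only in special cases, through a conformal mapping. We ask which policies admit a calculation of the first kind.

By a *rule* we mean a stationary nonidling policy. In state $n\ne0$ it serves class $k$ with probability $p_k(n)$, where $p(n)$ is a probability vector carried by the classes present. We set $p(0):=0$. A *priority-DPS rule* arranges the classes in ordered levels and gives them weights $w_k>0$. It serves the highest nonempty level, and selects class $k$ within that level with probability proportional to $w_kn_k$. With one level this is the slotted form of discriminatory processor sharing (DPS).

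It is known that DPS is tractable. In continuous time, linear equations for its means and higher moments are due to Fayolle, Mitrani and Iasnogorodski [6] and to Rege and Sengupta [15]. Joint batch arrivals are studied in [18], and the use of such weights to meet performance targets in [7], [9], [12]. The coin has been analyzed by boundary value methods and power series [13], [19].

We know of no earlier converse, showing that the remaining rules have no moment formula. The closest results concern other questions. Bonald and Proutière [3] characterize the processor-sharing networks that are insensitive to service time distributions. Gupta, Harchol-Balter, Dai and Zwart [8] show that two moments cannot approximate the mean delay of the M/G/K queue.

Our results are as follows.

i) A rule has a formula in finitely many arrival moments, for all service rates, exactly when it is a priority-DPS rule. If only the speed of the server varies, the corresponding rules are the *tournament rules* constructed below. Independent bounded arrivals suffice to exclude all others (Theorem 3.1).

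ii) When dependence between classes is allowed, as in [13], one set of service rates and one set of moments already force a tournament rule. This requires $\rho\le1/2$ and a light-tailed arrival law of full support. A generic version holds for larger loads (Theorem 3.2).

iii) An explicit priority-DPS rule is constrained optimal for all arrival laws with given first two moments. Under the hypotheses of ii), and with distinct positive indices $\mu_kc_k$, no other rule has this property (Theorem 4.1).

iv) Knowing every moment does not allow one to choose a feasible bias factor whose cost is within a bounded factor of the optimum. This happens with two independent classes and $\rho=3/4$ (Theorem 4.2).

Section II constructs the tournament rules, Section III proves the converse results, and Section IV treats the constrained problem. One estimate is deferred to the Appendix.

## II. EQUILIBRIUM UNDER TOURNAMENT RULES

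Fix a rule, and let $e_k$ be the $k$th unit vector. The chain $N(t)$ has transition operator $P=ST$, where

$$SF(n):=F(n)-\sum_kp_k(n)\mu_k\,[F(n)-F(n-e_k)],\qquad TF(n):=E\,F(n+A).$$

We use the coordinates $x_k:=n_k/\mu_k$ and the workload $W:=\sum_kx_k$.

Outside the empty state, the increment of $W$ has mean $-(1-\rho)$. If $A$ has a moment of order $m+1$, with $m\ge1$, the binomial formula therefore gives

$$PW^{m+1}-W^{m+1}\le-(1-\rho)W^m+\text{const}.$$

Let $\tau$ be the hitting time of $0$. Summing these drift relations [11, Chapter 14] shows that $E_n\tau\le W(n)/(1-\rho)$, that there is a unique invariant law $\pi$, and that

$$E_n\sum_{t<\tau}W(N(t))=O(1+|n|^2),\qquad \pi(W^m)\le\text{const}.\tag{2.1}$$

The last constant is uniform when $\rho$ stays away from $1$ and the moment of order $m+1$ stays bounded. By regeneration at $0$, long-run averages equal equilibrium means from every initial state, so we drop the subscript of $C_n$ and $V_n$ for rules. Put

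$$\bar x_k:=\pi(x_k),\qquad J_{kl}:=\pi(p_kx_l),\qquad \Gamma_{jk}:=\frac{\sigma_{jk}-\lambda_j\lambda_k+\lambda_k\mathbf 1(j=k)}{\mu_j\mu_k}.$$

If two random variables have the same law and an integrable difference, that difference has mean zero, by truncation. Apply this to one step of the stationary chain. The increment $\Delta_k$ of $x_k$ has conditional mean $\rho_k-p_k$. Hence $\pi(p_k)=\rho_k$, $\pi(0)=1-\rho$ and $E\Delta_j\Delta_k=\Gamma_{jk}$. The increment of $x_jx_k$ then gives

$$J_{jk}+J_{kj}=\rho_j\bar x_k+\rho_k\bar x_j+\Gamma_{jk},\qquad\text{while}\qquad \sum_kJ_{kl}=\bar x_l.\tag{2.2}$$

These are the usual quadratic identities [2], [10], [13]. Summing over $j,k$ in a set $U$ of classes yields the conservation law

$$\Big(1-\sum_{k\in U}\rho_k\Big)\sum_{l\in U}\bar x_l=\frac12\sum_{j,k\in U}\Gamma_{jk}+\sum_{k\notin U,\ l\in U}J_{kl}.\tag{2.3}$$

We now construct rules for which (2.2) determines the means. Let $\theta$ be a nonnegative matrix with $\theta_{jk}+\theta_{kj}=1$ for all $j,k$. One may read $\theta_{jk}$ as the probability that class $j$ yields when challenged by class $k$.

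In state $n\neq0$, consider the auxiliary continuous-time chain on the classes present which jumps from $j$ to $k$ at rate $\theta_{jk}x_k$. Any two of its states are joined in at least one direction. It therefore has one closed class and a unique invariant law. The *tournament rule* with matrix $\theta$ takes this law as $p(n)$.

The balance equations of the auxiliary chain are $p_j\sum_k\theta_{jk}x_k=x_j\sum_k\theta_{kj}p_k$. Since $\theta_{kj}=1-\theta_{jk}$, a rule is the tournament rule with matrix $\theta$ if and only if

$$x_j=\sum_k\theta_{jk}\,(p_jx_k+p_kx_j)\qquad\text{for all } j \text{ and all } n.\tag{2.4}$$

Multiplying all the service rates by a common factor leaves the rule unchanged.

**Theorem 2.1.** *Under the tournament rule with matrix $\theta$, the mean line lengths are $\mu_j\bar x_j$, where $\bar x$ is the unique solution of*

$$\bar x_j=\sum_k\theta_{jk}\,(\rho_j\bar x_k+\rho_k\bar x_j+\Gamma_{jk}),\qquad j=0,\dots,K.\tag{2.5}$$

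*In particular, they depend on $\nu$ only through its first two moments.*

*Proof.* Integrate (2.4) against $\pi$ and use (2.2). The linear part of the right side of (2.5) has nonnegative coefficients, and its $k$th column sums to $\sum_j(\theta_{jk}+\theta_{kj})\rho_j=\rho<1$. It is thus a contraction in $\ell^1$. ∎

**Remark 2.1.** A priority-DPS rule is a tournament rule for every $\mu$. Take $\theta_{jk}=1$ when $k$ lies in a higher level than $j$, and

$$\theta_{jk}=\frac{w_k\mu_k}{w_j\mu_j+w_k\mu_k}\tag{2.6}$$

within a level. Then $p_j\theta_{jk}x_k=p_k\theta_{kj}x_j$ for all $j,k$.

With three or more classes there are other tournament rules. Take $K=2$, equal service rates and $\theta_{01}=\theta_{12}=\theta_{20}=1$. The pairwise priorities are then cyclic, and when all classes are present $p(n)$ is proportional to $(1/n_1,1/n_2,1/n_0)$. Selection by the invariant law of a chain of pairwise contests is familiar in choice theory [14]. What closes the queueing equations here is the particular form $\theta_{jk}x_k$ of the rates.

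**Remark 2.2.** Let $(J,\bar x)$ be any nonnegative solution of (2.2), and put $\theta_{jk}:=J_{kj}/(J_{jk}+J_{kj})$, with $0/0:=1/2$. Then $\bar x$ solves (2.5). Thus each feasible point of the linear program of Bertsimas, Paschalidis and Tsitsiklis [2], written for the present model, gives an explicit rule with the prescribed means.

## III. THE STRUCTURE OF RULES WITH A MOMENT FORMULA

We shall show that a moment formula forces the Poisson equations of the chain to have quadratic solutions. The following lemma then identifies the rule.

**Lemma 3.1.** *Let $T$ be the operator of an arrival law with finite second moments, the case $T=I$ being allowed. Suppose that for each $i$ there is a polynomial $h_i$ of degree at most two such that $h_i-STh_i-x_i$ is constant on $\mathbf N^{K+1}$. Then the rule is a tournament rule.*

*Proof.* Fix $i$. Let $\frac12x^\top Hx$ be the quadratic part of $h_i$, with $H$ symmetric, and put $g:=Th_i$ and $\boldsymbol\rho:=(\rho_k)_k$. Then

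$$g-h_i=\boldsymbol\rho^\top Hx+\text{const},\qquad \mu_k[g(n)-g(n-e_k)]=(Hx)_k+\beta_k$$

for some constants $\beta_k$. The hypothesis becomes

$$\sum_kp_k(n)\,[(Hx)_k+\beta_k]=(e_i+H\boldsymbol\rho)^\top x+c.$$

Taking $n=0$ gives $c=0$. At $n=e_k$ and $n=2e_k$ we have $p_k=1$, whence $\beta_k=0$ and

$$\operatorname{diag}H-H\boldsymbol\rho=e_i.\tag{3.1}$$

Consequently $H$ lies in the vector space $\mathcal H$ of symmetric matrices satisfying

$$p(n)^\top Hx=\sum_kH_{kk}x_k\qquad\text{for all } n.\tag{3.2}$$

Since (3.1) has a solution in $\mathcal H$ for each $i$, we get $\dim\mathcal H\ge K+1$.

Put $\theta_{jj}:=1/2$ and, for $j\ne k$,

$$\theta_{jk}:=\frac{p_kx_j}{p_jx_k+p_kx_j}\quad\text{evaluated at } n=e_j+e_k.\tag{3.3}$$

At that state, (3.2) says that $H_{jk}=\theta_{jk}H_{jj}+\theta_{kj}H_{kk}$. The map $H\mapsto\operatorname{diag}H$ is therefore injective on $\mathcal H$, and by the dimension bound it is onto $\mathbf R^{K+1}$. The element of $\mathcal H$ with diagonal $e_j$ has $H_{jk}=H_{kj}=\theta_{jk}$ for $k\ne j$, and vanishes outside row and column $j$. For this element, (3.2) is exactly (2.4). ∎

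We also use an elementary fact.

(F) *A function on $\mathbf N^d$ is a polynomial of degree at most $r$ if it is annihilated by every finitely supported signed measure whose moments of orders $0,\dots,r$ vanish.*

Indeed, interpolation expresses the value at $a$ of any polynomial of degree at most $r$ through its values on $\{b:\sum b_k\le r\}$. The difference of the two sides of this formula is such a measure, so the function equals its interpolant at $a$. Note also that a polynomial which is $O(1+|a|^2)$ on $\mathbf N^d$ has degree at most two.

Say that a rule *has a moment formula at $\mu$* if, for some finite $r$, its mean line lengths agree for any two arrival laws with independent bounded components, $\rho<1$, and the same moments up to order $r$. No regularity is required of the formula or of the rule.

**Theorem 3.1.** *i) Fix $\mu$. A rule has a moment formula at $s\mu$ for every speed $s\in(0,1]$ if and only if it is a tournament rule for $\mu$.*

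*ii) A rule has a moment formula at every $\mu\in(0,1]^{K+1}$ if and only if it is a priority-DPS rule.*

*Proof.* Sufficiency follows from Theorem 2.1 and Remark 2.1. For necessity in i) we use a light-traffic expansion, in the spirit of [16], and separate its terms by their dependence on the speed.

Let $S$ be the service operator at rates $\mu$. For $F$ of polynomial growth define

$$RF:=\sum_{t\ge0}S^t(F-F(0)).$$

Under $S$ the lines only shrink, and they empty in mean time $W(n)$. Thus $RF$ has polynomial growth, and

$$(I-S)RF=R(I-S)F=F-F(0).$$

Fix $i$ and put $h:=Rx_i$. Then $h-Sh=x_i$ and $h=O(1+|n|^2)$. By Lemma 3.1 with $T=I$, it suffices to show that $h$ is a polynomial.

Let $Z_0,\dots,Z_K$ be independent bounded $\mathbf N$-valued variables. Independently for each $k$, let $A_k$ equal $Z_k$ with probability $\varepsilon_k$, and $0$ otherwise. Then

$$T=\prod_k(I+\varepsilon_kD_k),\qquad D_kF(n):=E\,F(n+Z_ke_k)-F(n).$$

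The $D_k$ commute and annihilate constants. Write $D_U:=\prod_{k\in U}D_k$ and $\varepsilon^U:=\prod_{k\in U}\varepsilon_k$.

At speed $s$ the service operator is $S_s=I+s(S-I)$, and $\pi=\pi S_sT$. Therefore

$$\pi(F)-F(0)=s^{-1}\pi\big((I-S_s)RF\big)=\pi(\Lambda F),\qquad \Lambda:=s^{-1}S_s(T-I)R.$$

Iteration gives, for fixed $s$ and $\varepsilon\to0$,

$$\pi(x_i)=\sum_{m=1}^{K+1}(\Lambda^mx_i)(0)+O(|\varepsilon|^{K+2}).\tag{3.4}$$

To justify the remainder, note that $\Lambda^{K+2}x_i$ is a finite sum of monomials in $\varepsilon$ of degree at least $K+2$, each multiplied by a fixed function of polynomial growth. The means of these functions are bounded by (2.1).

Now $(S_sF)(0)=F(0)$, and $s^{-1}RS_sF=(s^{-1}R-I)F+F(0)$. Hence, for $U\neq\emptyset$, the coefficient of $\varepsilon^U$ in (3.4) is

$$a_U(s)=s^{-1}\sum\Big(D_{U_1}(s^{-1}R-I)D_{U_2}\cdots(s^{-1}R-I)D_{U_m}h\Big)(0),$$

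where the sum runs over the ordered partitions $(U_1,\dots,U_m)$ of $U$ into nonempty blocks. This is a polynomial in $s^{-1}$ of degree at most $K+1$, without constant term. Its linear coefficient is

$$\sum(-1)^{m-1}\,D_Uh(0)=(-1)^{|U|-1}D_Uh(0),$$

because $\sum(-1)^m$ is the coefficient of $\varepsilon^U$ in $\prod_k(1+\varepsilon_k)^{-1}$.

Choose $K+1$ distinct speeds, and an order $r$ that serves for all of them. At these speeds $\pi(x_i)$, and hence $a_U(s)$, depends on the $Z_k$ only through their moments up to order $r$. By interpolation in $s^{-1}$, so does $D_Uh(0)$. So does

$$\sum_UD_Uh(0)=E\,h(Z_0,\dots,Z_K).$$

Take all but one of the $Z_k$ deterministic. For the remaining one, compare the normalized positive and negative parts of a signed measure as in (F). It follows that $h$ is a polynomial of degree at most $r$ in each variable separately. By Lagrange interpolation it is a polynomial, which proves i).

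For ii), part i) shows that the rule is a tournament rule for every $\mu$. Put $b_{jk}:=p_k(e_j+e_k)$ for $j\ne k$, so that $b_{jk}+b_{kj}=1$. The matrix of a tournament rule satisfies (3.3), so

$$\theta_{jk}=\frac{b_{jk}\mu_k}{b_{jk}\mu_k+b_{kj}\mu_j}.$$

Let $i,j,k$ be distinct. In state $e_i+e_j+e_k$, the net flow of the auxiliary chain from $j$ to $k$ is

$$\frac{p_jb_{jk}-p_kb_{kj}}{b_{jk}\mu_k+b_{kj}\mu_j}.$$

By balance, the net flows from $i$ to $j$, from $j$ to $k$ and from $k$ to $i$ are equal. Each omits one of $\mu_i,\mu_j,\mu_k$, so their common value does not depend on $\mu$. It is also homogeneous of degree $-1$ in $\mu$, and is therefore zero. Thus, in that state,

$$p_jb_{jk}=p_kb_{kj}\quad\text{for each of the three pairs.}\tag{3.5}$$

Write $k\succeq j$ if $k=j$ or $b_{jk}>0$. Any two classes are comparable. If $b_{ij}>0$, $b_{jk}>0$ and $b_{ik}=0$, then (3.5) gives successively $p_k=0$, $p_j=0$ and $p_i=0$, which is impossible. So $\succeq$ is transitive and defines ordered levels.

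Within a level, (3.5) shows that the ratios $b_{jk}/b_{kj}$ multiply to one around every triangle. They therefore have the form $w_k/w_j$. The matrix $\theta$ is then that of Remark 2.1, and it determines the rule. ∎

In the constrained problem the rule may be chosen after the service rates and the moments are known. We therefore need a converse in which these stay fixed.

Call $\nu$ *regular* if it charges every point of $\mathbf N^{K+1}$ and has an exponential moment. The independent geometric laws of [13] are regular. A rule is *insensitive at $\nu$* if, for some finite $r$, its mean line lengths are unchanged by every modification of $\nu$ at finitely many points that preserves the joint moments up to order $r$. The modified law may have dependent components.

**Theorem 3.2.** *Fix $\mu$, a regular law $\nu$, and a rule that is not a tournament rule.*

*i) If $\rho\le1/2$, the rule is not insensitive at $\nu$.*

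*ii) For any $\rho<1$, let $\nu_t$ be the mixture of $\nu$, with weight $t$, and the point mass at $0$. The rule is insensitive at $\nu_t$ for at most finitely many $t\in(0,1]$.*

*Proof.* Fix $i$ and let

$$h(n):=E_n\sum_{t<\tau}\big(x_i(N(t))-\bar x_i\big).$$

Then $h-Ph=x_i-\bar x_i$, and $h=O(1+|n|^2)$ by (2.1). Let $\eta:=\pi S$ be the equilibrium law just after service, and put

$$\varphi_i(a):=\sum_y\eta(y)\,h(y+a).$$

This function is also $O(1+|a|^2)$.

Let $\delta$ be a finitely supported signed measure of mass zero, and put $T_\delta F(n):=\sum_a\delta(a)F(n+a)$. For small $|\varepsilon|$, $\nu+\varepsilon\delta$ is an arrival law. Denote its equilibrium law by $\pi_\varepsilon$. The standard perturbation argument [17] gives

$$\pi_\varepsilon(x_i)-\bar x_i=\pi_\varepsilon(h-Ph)=\varepsilon\,\pi_\varepsilon(ST_\delta h).$$

By (2.1) the $\pi_\varepsilon$ have uniformly bounded third moments. Every limit point as $\varepsilon\to0$ is invariant for $P$, and so equals $\pi$. Hence

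$$\frac{d}{d\varepsilon}\pi_\varepsilon(x_i)\Big|_{\varepsilon=0}=\sum_a\delta(a)\varphi_i(a).\tag{3.6}$$

By (F) and the growth bound, insensitivity at $\nu$ makes every $\varphi_i$ a polynomial of degree at most two. This much holds for any $\rho<1$.

Suppose now that $\rho\le1/2$ and that every $\varphi_i$ is such a polynomial. Since $\pi(e_0)>0$, we have $\eta(0)>\pi(0)=1-\rho\ge1/2$. Thus

$$\varphi_i=\eta(0)\,(I+\beta T')h,\qquad \beta:=\frac{1-\eta(0)}{\eta(0)}<1,$$

where $T'$ averages over translations drawn from $\eta$ conditioned to be nonzero. For fixed $a$ we have $(T')^mh(a)=O(m^2)$. Therefore, pointwise,

$$h=\eta(0)^{-1}\sum_{m\ge0}(-\beta)^m(T')^m\varphi_i.$$

Each partial sum is a polynomial of degree at most two, and hence so is $h$. By Lemma 3.1 the rule is a tournament rule, a contradiction. This proves i).

For ii), take $t_0:=1/2$, so that $\nu_t$ has load below $1/2$ for $t\le t_0$. By the preceding paragraph, some $\varphi_i$ associated with $\nu_{t_0}$ is not a polynomial of degree at most two. By (F) and (3.6), there is then a $\delta$ with vanishing moments up to order two such that

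$$\Psi(t):=\frac{\partial}{\partial\varepsilon}\,\bar x_i(\nu_t+\varepsilon\delta)\Big|_{\varepsilon=0}$$

is nonzero at $t_0$. On the other hand, $\Psi(t)=0$ whenever the rule is insensitive at $\nu_t$.

We claim that $\Psi$ is analytic near each $t\in(0,1]$. The mean $\bar x_i$ is the expected sum of $x_i$ over a cycle from $0$ to $0$, divided by the expected cycle length. Both are sums over finite histories, with one arrival probability as a factor for each slot. The cycle length has an exponential moment, since $e^{\kappa W}$ contracts in mean outside $0$ for small $\kappa>0$.

Given $\zeta>0$, for complex $(t',\varepsilon)$ close enough to $(t,0)$ we have $|(\nu_{t'}+\varepsilon\delta)(a)|\le(1+\zeta)\nu_t(a)$ for all $a$. For small $\zeta$ both sums therefore converge uniformly there, which proves the claim.

So $\Psi$ has finitely many zeros in $[t_0,1]$, and part i) covers $t\le t_0$. ∎

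**Remark 3.1.** When only classes $j$ and $k$ are present, a tournament rule either gives strict priority to one of them, or serves them at odds proportional to $n_j/n_k$. A fixed coin with bias in $(0,1)$ does neither.

A deterministic tournament rule has off-diagonal entries $0$ or $1$. It has no cyclic triple, since such a triple forces randomization, so it is a static priority. Theorems 3.1 and 3.2 thus exclude every deterministic rule other than the static priorities, including longest-line-first and all nontrivial threshold rules.

## IV. THE CONSTRAINED PROBLEM AND THE BIAS FACTOR

Number the classes so that $\mu_1c_1\le\dots\le\mu_Kc_K$. As in [13], let $g_k$ be the static priority that ranks classes $1,\dots,K$ by label, with $K$ highest, and places class $0$ above exactly the classes $1,\dots,k$. By [13, Section III], the problem is infeasible or is solved by a static priority, unless

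$$V(g_j)<\alpha<V(g_{j-1})\tag{4.1}$$

for some $j$. Assume (4.1). Let $f_q$ be the rule that uses $g_{j-1}$ with probability $q$, and $g_j$ otherwise, independently in each slot. Nain and Ross show that $f_q$ is optimal when $V(f_q)=\alpha$.

Put $d_k:=1-\rho_k-\sum_{l>j}\rho_l$ for $k\in\{0,j\}$. Let $f^*$ be the priority-DPS rule obtained from $g_j$ by merging classes $0$ and $j$ into one level, with weights

$$w_0=\frac{d_j\,(V(g_{j-1})-\alpha)}{\mu_0},\qquad w_j=\frac{d_0\,(\alpha-V(g_j))}{\mu_j}.$$

By Theorem 2.1, $f^*$ depends on $\nu$ only through two moments. The first part of the next theorem adapts the idea of [9], [12] to the present model. The new point is the second part.

**Theorem 4.1.** *Assume (4.1).*

*i) The rule $f^*$ is constrained optimal, among all policies, for every arrival law having the same first two moments as $\nu$.*

*ii) Suppose also that $\nu$ is regular, $\rho\le1/2$, and $0<\mu_1c_1<\dots<\mu_Kc_K$. For each $r\ge2$, $f^*$ is the only rule that is constrained optimal for all laws having the same joint moments as $\nu$ up to order $r$.*

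*Proof.* For $1\le l\le K$, let $U_l:=\{l,\dots,K\}$ if $l>j$, and $U_l:=\{0\}\cup\{l,\dots,K\}$ if $l\le j$. With $\gamma:=\mu_jc_j/\mu_0$ and $c_0:=0$, every rule satisfies

$$C+\gamma V=\sum_{l=1}^K(\mu_lc_l-\mu_{l-1}c_{l-1})\sum_{k\in U_l}\bar x_k.\tag{4.2}$$

Consider the tournament rules with $\theta_{0j}=z\in[0,1]$ that agree with $g_j$ on all other pairs. The values $z=0$ and $z=1$ give $g_j$ and $g_{j-1}$. Each of these rules gives priority to every $U_l$. By (2.3), the inner sums in (4.2) take their least possible values, which do not depend on $z$. Hence $\bar x_0+\bar x_j$, and $\bar x_k$ for $k\notin\{0,j\}$, do not depend on $z$.

The equation of class $0$ in (2.5) now shows that $((1-z)d_0+zd_j)\,\bar x_0$ is affine in $z$. Therefore

$$V=\frac{(1-z)\,d_0V(g_j)+z\,d_jV(g_{j-1})}{(1-z)\,d_0+z\,d_j}.\tag{4.3}$$

This is strictly increasing in $z$. It equals $\alpha$ at the value of $z$ that (2.6) assigns to $f^*$.

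The optimality of the $\mu c$ rule ([4], [13, Section III]) gives $C(g_j)+\gamma V(g_j)\le C_n(u)+\gamma V_n(u)$ for all policies $u$ and initial states $n$. By (4.2), the left side equals $C(f^*)+\gamma\alpha$. So $C(f^*)\le C_n(u)$ whenever $V_n(u)\le\alpha$, which proves i).

Let $f$ be a rule as in ii). For each of the laws considered, $C(f)=C(f^*)$ and $V(f)\le\alpha$. Since $\gamma$ and the coefficients in (4.2) are positive, this forces $V(f)=\alpha$ and makes every inner sum minimal. Thus $f$ has the same means as $f^*$ under all these laws. It is insensitive at $\nu$, and is a tournament rule by Theorem 3.2.

Under $\nu$ every state has positive equilibrium probability. By (2.3), minimality then implies that $f$ never serves outside $U_l$ while a class of $U_l$ is present. This fixes $\theta$ on all pairs except $\{0,j\}$, and (4.3) fixes the last pair. Hence $f=f^*$. ∎

Under the hypotheses of ii), no finite list of moments determines the optimal bias factor exactly. We now show that even the complete list may give no useful approximation.

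**Theorem 4.2.** *Let $K=1$ and $\mu_0=\mu_1=c_1=1$. For every $B>1$ there are a constraint value $\alpha$ and arrival laws $\nu^-,\nu^+$ with the following properties.*

*i) Both laws have independent components and $\rho=3/4$. Their moments of all orders are finite and equal.*

*ii) The two constrained problems have the same optimal cost $C^*>0$, attained by the same rule $f^*$.*

*iii) If $f_q$ meets the constraint under $\nu^-$, then its cost under $\nu^+$ is at least $B\,C^*$.*

*Proof.* Under both laws let $A_1$ be Bernoulli with mean $1/2$, independent of $A_0$. For $A_0$ we use a discrete form of the classical indeterminate moment problem of Stieltjes. (Laws with identical moments are used for other impossibility results in [5].) For an integer $Q\ge2$ put

$$v_k:=Q^{-k(k-1)/2}\prod_{i=1}^k(1-Q^{-i})^{-1},\qquad k\ge0.$$

Euler's identity states that $\sum_{k\ge0}v_k(-z)^k=\prod_{i\ge0}(1-zQ^{-i})$. At $z=Q^m$ it gives

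$$\sum_{k\text{ even}}v_kQ^{km}=\sum_{k\text{ odd}}v_kQ^{km}<\infty,\qquad m=0,1,2,\dots$$

Let $P(A_0=Q^k)=\kappa v_k$, for even $k$ under $\nu^+$ and for odd $k$ under $\nu^-$. Choose the common constant $\kappa$ so that $EA_0=1/4$. These probabilities add up to at most $1/4$, and we place the remaining mass at $0$. This gives i).

Since $\prod_{i\ge1}(1-2^{-i})>1/4$, the moments of order $3/2$ satisfy

$$E^+A_0^{3/2}\ge\kappa v_2Q^3\ge\kappa Q^2,\qquad E^-A_0^{3/2}\le4\kappa\sum_{k\text{ odd}}Q^{k(4-k)/2}\le12\,\kappa Q^{3/2}.$$

Let $C^\pm(q)$ be the cost of $f_q$ under $\nu^\pm$. By Lemma A.1 of the Appendix, both functions are strictly decreasing, and

$$C^+(1/2)\ge\frac{\kappa_1\sqrt Q}{12\,\kappa_2}\,C^-(1/2)$$

with absolute constants $\kappa_1,\kappa_2>0$. Take $Q$ so large that this factor is at least $B$.

By (2.3), $C+V$ has one value $M$ for all rules and both laws. Set $\alpha:=M-C^-(1/2)$. Then (4.1) holds with $j=1$, and Theorem 4.1 gives ii) with $C^*=M-\alpha=C^-(1/2)$.

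If $f_q$ is feasible under $\nu^-$, then $C^-(q)\ge C^-(1/2)$, so $q\le1/2$. Hence $C^+(q)\ge C^+(1/2)\ge B\,C^*$. ∎

**Remark 4.1.** The example works at a bias factor for which one class is offered exactly its arrival rate. Nain and Ross noticed in their numerical work that such a point is special. Lemma A.1 shows that, in our example, the mean line length there is governed by a *fractional* moment of the other class.

**Remark 4.2.** Stationarity is essential in the converse results. A policy that chooses between $g_{j-1}$ and $g_j$ once per busy cycle also has a two-moment formula; see [1] for time sharing of this kind. We have not settled whether Theorems 3.2 i) and 4.1 ii) hold for $1/2<\rho<1$, nor whether a single speed suffices in Theorem 3.1 i).

## APPENDIX

**Lemma A.1.** *Let $K=1$ and $\mu_0=\mu_1=c_1=1$. Let $A_1$ be Bernoulli with mean $1/2$, and let $A_0$ be independent of $A_1$, with mean $1/4$ and finite variance. Then $C(f_q)$ is strictly decreasing in $q$, and there are absolute constants $\kappa_1,\kappa_2>0$ such that*

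$$\kappa_1\,EA_0^{3/2}\le C(f_{1/2})\le\kappa_2\,EA_0^{3/2}.$$

*Proof.* Start from $N(0)=0$, and let $\tau\ge1$ now denote the first return to $0$. The total $Z:=N_0+N_1$ does not depend on $q$, and neither does $\tau$. Since $E\tau=1/(1-\rho)=4$,

$$4\,C(f_q)=E\sum_{t<\tau}N_1(t).\tag{a.1}$$

Let $U(t)$ be the Bernoulli($q$) coin, equal to $1$ when class $1$ is preferred. Then

$$N_1(t+1)=\min\big\{(N_1(t)-U(t))^+,\ (Z(t)-1)^+\big\}+A_1(t).\tag{a.2}$$

Couple the coins monotonically in $q$. By (a.2), $N_1(t)$ is pathwise nonincreasing in $q$. For two distinct bias factors, there is a positive probability that both classes are present at time $1$ and the coins differ. Then $\tau>2$ and the two values of $N_1(2)$ differ. So (a.1) is strictly decreasing.

Now take $q=1/2$, and let $X_t:=\sum_{s<t}(A_1(s)-U(s))$. This is a symmetric random walk with steps in $\{-1,0,1\}$. Below, $c$ denotes positive absolute constants.

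*Lower bound.* On $\{A_0(0)=a\}$, class $0$ is present at times $1,\dots,a$. Hence $\tau>a$, and $N_1(t)\ge X_t^+$ for $1\le t\le a$. The walk is independent of $A_0(0)$ and satisfies $EX_t^+\ge c\sqrt t$. Summing over $t$ and averaging over $a$ gives the lower bound.

*Upper bound.* Put $X^*:=\max_{t\le\tau}|X_t|$. Looking back in (a.2) to the last zero of $N_1$, we find $N_1(t)\le1+2X^*$ for $t\le\tau$. The Burkholder–Davis–Gundy inequality gives $E(X^*)^3\le c\,E\tau^{3/2}$. By (a.1) and Hölder's inequality,

$$4\,C(f_{1/2})\le E\tau+2\,(E\tau^{3/2})^{2/3}\,(E(X^*)^3)^{1/3}\le c\,E\tau^{3/2}.$$

Let $\xi(s):=A_0(s)+A_1(s)-3/4$ and $Y_t:=\sum_{s<t}\xi(s)$. For $1\le t\le\tau$ we have $Z(t)=1+Y_t-t/4$, so $\tau=4(1+Y_\tau)$. The Burkholder–Davis–Gundy inequality, the subadditivity of $y\mapsto y^{3/4}$ and Wald's identity yield

$$E|Y_\tau|^{3/2}\le c\,E\Big(\sum_{s<\tau}\xi(s)^2\Big)^{3/4}\le c\,E\sum_{s<\tau}|\xi(s)|^{3/2}=4c\,E|\xi(0)|^{3/2}.$$

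Thus $E\tau^{3/2}\le c\,(1+EA_0^{3/2})$. Since $EA_0^{3/2}\ge EA_0=1/4$, the upper bound follows. ∎
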